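\documentclass[10pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R_{\mathrm{score}}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{takeaway}{\begin{quote}\textbf{Takeaway.}\ }{\end{quote}}

\title{Heat--vMF Approximation at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical diffusion language models corrupt token embeddings with the heat kernel or with a von Mises--Fisher (vMF) kernel. Miele and Bogunovic showed that the two, once their means are matched, approach each other in high dimension $d$ at one critical noise scale. This leaves open what happens on the rest of the trajectory. We give elementary formulas for the KL divergence, every R\'enyi divergence, and the relative score error. They hold with \textbf{relative error $O(1/d)$, uniformly over all noise levels}. The worst-case KL tends to a positive constant, about $0.0029$, while the worst-case score error is about $0.33/\sqrt d$. We then determine, up to absolute constants and at each noise level, the largest effect that exchanging the kernels can have on the clean-token posterior. For $M$ tokens, the excess cross-entropy maximized over codebooks, priors and noise levels has order $\min\{1,(\log M)^2/d\}$. The proofs use a factorization of the heat kernel into real linear factors in the cosine.
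\end{abstract}

\section{Introduction}

A continuous diffusion language model needs a rule for corrupting token embeddings. On the unit sphere $\mathbb S^{d-1}$, two such rules are the vMF path of \citet{chemseddine} and the Brownian path of \citet{miele}, whose kernel we call \emph{Heat}, as they do. The vMF density has an elementary score. Heat forms a semigroup, but its density is an oscillating series. It is therefore useful to know when one can stand in for the other.

\citet[Proposition~1]{miele} answer this question when the mean cosine between the noisy and clean embeddings has order $1/\sqrt d$. A sampler, however, moves this cosine from nearly $0$ to nearly $1$. At a fixed noise level, their numerical experiments suggest a different picture, in which the scores converge and the KL divergence does not decay. We ask for one description that covers all noise levels, and for its consequences for token prediction.

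\textbf{Results.}
The comparison is governed by a single explicit number $\delta_d(r)$, which approximates the fraction by which the cosine variance of Heat falls short of that of vMF. Up to a factor $1+O(1/d)$, the R\'enyi divergences between the kernels equal those between $\mathcal N(0,1-\delta_d(r))$ and $\mathcal N(0,1)$ (Section~\ref{sec:main}). This proves the behavior observed at fixed noise, and it adds a further term to the known expansion at the critical scale. Although the kernels stay apart, their token posteriors agree asymptotically for all codebooks, priors and noise levels exactly when $\log M=o(\sqrt d)$ (Section~\ref{sec:posterior}).

\textbf{Contributions.}
\textbf{(1)} We prove \textbf{uniform heat--vMF asymptotics} for likelihood and score (Proposition~\ref{prop:main}).
\textbf{(2)} We prove \textbf{matching upper and lower bounds on posterior mismatch}, and deduce a bound on marginal scores along the whole trajectory (Proposition~\ref{prop:posterior}).
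\textbf{(3)} We replace perturbation around the critical scale by a \textbf{product formula} for Heat, which controls the log-likelihood ratio on the entire sphere (Appendix~\ref{app:reduction}).

\section{Background}

\textbf{Notation.}
For a noise level $r>0$, put
\[
n=d-1,\qquad \rho=e^{-r},\qquad s=1-\rho^2,\qquad t=2r/n .
\]
The cosine between a noisy state and its clean codeword is $C=\langle\mathbf Z,\mathbf e\rangle$. Densities on the sphere are relative to the uniform probability measure. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $d\ge d_0$ for a sufficiently large absolute constant $d_0$.

\subsection{Heat and vMF kernels}

The Heat law $H=H_{d,r}$ is the law at time $r$ of the diffusion with generator $\Delta_{\mathbb S^{d-1}}/n$ started at $\mathbf e$. Its density is
\begin{equation}\label{eq:series}
K^H(c)=\sum_{j\ge0}h_j\,e^{-j(j+d-2)r/n}P_j(c).
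\end{equation}
Here $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$, and $h_j$ is the dimension of the spherical harmonics of degree $j$. In particular $\E_HC=\rho$. The moment-matched vMF law $V=V_{d,\kappa}$ has density $K^V(c)\propto e^{\kappa c}$, with $\kappa>0$ determined by $\E_VC=\rho$.

The two scores are $a(c)(\mathbf e-c\mathbf z)$ and $\kappa(\mathbf e-c\mathbf z)$, where $a=(\log K^H)'$. We compare the kernels through
\[
L=\log\frac{K^H}{K^V},\qquad
\Rs=\E_H\big[(a(C)/\kappa-1)^2\big]^{1/2},\qquad
D_\alpha(H\Vert V)=\frac{\log\E_Ve^{\alpha L}}{\alpha-1}.
\]
The R\'enyi divergences of orders $1$ and $\infty$ are the limits $D_1=\KL$ and $D_\infty=\max L$.

\subsection{The critical-scale comparison}

Fix $\xi\in\mathbb R$, and let $r=(\log d+\xi)/2$ and $m=e^{-\xi/2}$. \citet{miele} prove that, as $d\to\infty$,
\begin{equation}\label{eq:old}
\KL(H\Vert V)=\tfrac{m^4}{4}t^2(1+o(1)),\qquad \Rs=mt(1+o(1)).
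\end{equation}
Their appendix replaces $t$ by $t-2/d$ and then obtains relative error $O_\xi(\log d/d)$. The proof treats Heat as a small perturbation of a Poisson kernel, with constants that depend on $\xi$.

\section{Heat--vMF comparison at every noise level}
\label{sec:main}

Matching the means of $C$ leaves its variances unequal. We will see that the relative variance deficit of Heat is, to leading order,
\begin{equation}\label{eq:delta}
\delta=\delta_d(r)=\frac{1-e^{-t}}{t}\,\delta_\infty(r),
\qquad
\delta_\infty(r)=\frac{2(r\coth r-1)}{e^{2r}-1}.
\end{equation}
Since $r\coth r-1\le r^2/3$ and $e^{2r}-1\ge2r^2$, we have $0<\delta\le1/3$. The R\'enyi divergence of $\mathcal N(0,1-\delta)$ from $\mathcal N(0,1)$ is
\[
\mathcal G_\alpha(\delta)=-\frac12\log(1-\delta)-\frac{\log(1+(\alpha-1)\delta)}{2(\alpha-1)},
\]
again understood as a limit at $\alpha=1$ and $\alpha=\infty$.

\begin{proposition}[Uniform heat--vMF approximation]\label{prop:main}
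Uniformly over $d\ge d_0$, $r\in(0,\infty)$ and $\alpha\in(0,\infty]$,
\begin{align}
\KL(H\Vert V)&=\tfrac12\big[-\log(1-\delta)-\delta\big]\,\big(1+O(1/d)\big),\label{eq:kl}\\
\Rs&=\delta\sqrt{\frac{1+e^{2r}}{d(1-\delta)}}\;\big(1+O(1/d)\big),\label{eq:score}\\
D_\alpha(H\Vert V)&=\mathcal G_\alpha(\delta)\,\big(1+O(1/d)\big).\label{eq:renyi}
\end{align}
The error $O(1/d)$ in Equation~\eqref{eq:kl} cannot be replaced by $o(1/d)$.
\end{proposition}

The errors are relative, so the formulas stay informative as $r\to0$ and $r\to\infty$, where the three quantities vanish. The proof, in Appendix~\ref{app:reduction}, shows that $L$ is concave and that its higher derivatives are controlled by its second derivative. Thus $L$ is nearly a parabola on the scale where $C$ fluctuates, whatever the size of its curvature.

\textbf{The critical scale.}
For fixed $\xi$, Proposition~\ref{prop:main} sharpens Equation~\eqref{eq:old} to
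\begin{equation}\label{eq:critical}
\begin{aligned}
\KL(H\Vert V)&=\tfrac{m^4}{4}\big(t-\tfrac2d\big)^2\Big[1+\big(\tfrac23m^2-1\big)t+O_\xi(1/d)\Big],\\
\Rs&=m\big(t-\tfrac2d\big)\Big[1+\tfrac12(m^2-1)t+O_\xi(1/d)\Big].
\end{aligned}
\end{equation}

\textbf{Fixed noise.}
For fixed $r$, the KL divergence tends to $\mathcal G_1(\delta_\infty(r))>0$, and $\sqrt d\,\Rs$ has a positive limit. These are the two trends that \citet{miele} report numerically at $r=1$. No other concentration closes the gap, because moment matching minimizes $\KL(H\Vert\cdot)$ over the vMF family.

\textbf{The worst noise level.}
The leading terms increase with $\delta$. Also $\delta_d\le\delta_\infty$, with $\delta_d=\delta_\infty(1+O(1/d))$ for bounded $r$. Suprema over $r$ may therefore be computed with $\delta_\infty$, at relative cost $O(1/d)$. Numerically, $\max\delta_\infty\approx0.1039$, attained near $r=0.75$, and
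\[
\lim_{d\to\infty}\sup_r\KL(H\Vert V)\approx0.0029,\qquad
\lim_{d\to\infty}\sup_{r,c}\frac{K^H(c)}{K^V(c)}\approx1.056,\qquad
\lim_{d\to\infty}\sqrt d\,\sup_r\Rs\approx0.328 .
\]

\begin{takeaway}
One variance ratio describes the heat--vMF discrepancy from the clean codeword to the uniform law. The relative score error vanishes uniformly in high dimension. The likelihood gap is small, but it persists at every fixed noise level.
\end{takeaway}

\section{Which codebooks can tell the kernels apart?}
\label{sec:posterior}

A denoiser estimates the clean-token posterior, so we next ask whether the likelihood gap reaches that posterior. Consider $M\ge2$ unit codewords $\mathbf e_v$ and a prior $\pi$. With $c_v=\langle\mathbf z,\mathbf e_v\rangle$, the exact posteriors are
\[
P_H(v\mid\mathbf z)\propto\pi_vK^H(c_v),\qquad P_V(v\mid\mathbf z)\propto\pi_vK^V(c_v).
\]
Draw $X\sim\pi$ and corrupt $\mathbf e_X$ with Heat to obtain $\mathbf Z$. Predicting $X$ with $P_V$ in place of $P_H$ raises the cross-entropy by
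\[
\mathcal E=\E\,\KL\big(P_H(\cdot\mid\mathbf Z)\,\Vert\,P_V(\cdot\mid\mathbf Z)\big).
\]
Let $\mathcal E_M(d,r)$ be the supremum of $\mathcal E$ over codebooks and priors. Let $s_H$ and $s_V$ be the scores of the marginal densities $\sum_v\pi_vK^H(c_v)$ and $\sum_v\pi_vK^V(c_v)$.

\begin{proposition}[Worst-case posterior mismatch]\label{prop:posterior}
Uniformly over $d\ge d_0$, $r>0$ and $M\ge2$,
\begin{equation}\label{eq:posterior}
\mathcal E_M(d,r)\asymp\delta^2\min\Big\{1,\frac{(\log M)^2}{d\rho^2}\Big\},
\qquad
\sup_{r>0}\mathcal E_M(d,r)\asymp\min\Big\{1,\frac{(\log M)^2}{d}\Big\}.
\end{equation}
Moreover, for every codebook and prior,
\begin{equation}\label{eq:marginal}
\frac1\kappa\,\E\|s_H(\mathbf Z)-s_V(\mathbf Z)\|\lesssim\Rs\log M\lesssim\frac{\log M}{\sqrt d}.
\end{equation}
\end{proposition}

By Proposition~\ref{prop:main}, the first estimate says that $\mathcal E_M\asymp\min\{\KL(H\Vert V),\Rs^2(\log M)^2\}$. \citet{miele} use the chain-rule bound $\mathcal E\le\KL(H\Vert V)$, which does not tend to zero at fixed $r$. The second bound holds because codewords that compete in the posterior have cosines within about $(\log M)/\kappa$ of each other, so most of $L$ cancels on normalization. The lower bound uses one frequent codeword surrounded by a shell of rare ones. Appendix~\ref{app:posterior} contains both arguments.

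\begin{takeaway}
The two posteriors are asymptotically interchangeable, for all codebooks, priors and noise levels, if and only if $\log M=o(\sqrt d)$. No separation between codewords is required.
\end{takeaway}

\section{Related Work}

The closest result is that of \citet{miele}, who pose the high-dimensional comparison and solve it at the critical scale. In fixed dimension, the similarity of the two laws is classical \citep{roberts,kent}, and vMF is a mixture of heat kernels over time \citep{hartman}. \citet{doan} prove a Gaussian limit for Heat at fixed noise, in moments and Wasserstein distances, with variance $1-e^{-2r}-2re^{-2r}$ for $\sqrt d\,(C-\rho)$. Their limit is consistent with Equation~\eqref{eq:delta}, but those modes of convergence do not control KL or scores. The pointwise heat-kernel bounds of \citet{nowak} are sharp up to dimension-dependent factors, which is too coarse for the present comparison.

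On the circle, our product formula is Jacobi's triple product. Its proof adapts an idea of \citet{liggett}, who show that Wright--Fisher evolution, and more generally birth--death chains with constant birth and quadratic death rates, preserve real-rooted generating functions. One consequence, log-concavity of Heat in the cosine, has a hyperbolic counterpart in \citet{zhang}. The control of higher derivatives by the second is the self-concordance of logarithmic barriers \citep{nesterov}. Comparison arguments for the Riccati equation of Bessel ratios are standard \citep{segura}, as is the exchange of the true token with a posterior sample, known as the Nishimori identity.

\section{Conclusion}

We have compared Heat with moment-matched vMF along the full noise trajectory.
(i)~Their R\'enyi divergences and relative score error have elementary expressions with uniform relative error $O(1/d)$.
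(ii)~High dimension removes the relative score error everywhere, but leaves a KL gap at fixed noise.
(iii)~This gap can survive in the token posterior only when $\log M$ is at least of order $\sqrt d$, and for some codebooks it then does.

\subsection*{Reproducibility statement}

The paper contains no experiments. The quoted decimals are numerical maxima of explicit functions of one variable, and no proof depends on them.

\begin{thebibliography}{99}
\small
\bibitem[Chemseddine et~al.(2026)]{chemseddine}
J.~Chemseddine et~al. Spherical flows with von Mises--Fisher paths, 2026. Cited as described in \citet{miele}.
\bibitem[Doan and O'Dorney(2025)]{doan}
M.-L.~Doan and E.~O'Dorney. An explicit formula for the limit of the heat kernel measures on the spheres embedded in $\mathbb R^\infty$. arXiv:2510.25855, 2025.
\bibitem[Hartman and Watson(1974)]{hartman}
P.~Hartman and G.~S.~Watson. ``Normal'' distribution functions on spheres and the modified Bessel functions. \emph{Ann. Probab.} 2, 1974.
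\bibitem[Kent(1978)]{kent}
J.~T.~Kent. Limiting behaviour of the von Mises--Fisher distribution. \emph{Math. Proc. Cambridge Philos. Soc.} 84, 1978.
\bibitem[Liggett and Vandenberg-Rodes(2010)]{liggett}
T.~M.~Liggett and A.~Vandenberg-Rodes. Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems. arXiv:1009.4899, 2010.
\bibitem[Miele and Bogunovic(2026)]{miele}
A.~Miele and I.~Bogunovic. Spherical Brownian diffusion for language modeling. arXiv:2610.35101, 2026.
\bibitem[Nesterov and Nemirovskii(1994)]{nesterov}
Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Nowak et~al.(2018)]{nowak}
A.~Nowak, P.~Sj\"ogren and T.~Z.~Szarek. Sharp estimates of the spherical heat kernel. arXiv:1802.09385, 2018.
\bibitem[Roberts and Ursell(1960)]{roberts}
P.~H.~Roberts and H.~D.~Ursell. Random walk on a sphere and on a Riemannian manifold. \emph{Philos. Trans. Roy. Soc. A} 252, 1960.
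\bibitem[Segura(2011)]{segura}
J.~Segura. Bounds for ratios of modified Bessel functions and associated Tur\'an-type inequalities. \emph{J. Math. Anal. Appl.} 374, 2011.
\bibitem[Zhang(2020)]{zhang}
Y.~Zhang. Superconvexity of the heat kernel on hyperbolic space. arXiv:2008.11240, 2020.
\end{thebibliography}

\appendix

\section{Limitations}

We do not evaluate $d_0$ or the implied constants, so the results are not numerical certificates for a particular dimension. Proposition~\ref{prop:posterior} concerns exact posteriors for one token. It does not cover learned denoisers, or the accumulation of errors across positions and sampler steps. Its lower bound is a worst case and need not describe a learned codebook.

\section{Product-formula reduction for the heat--vMF comparison}
\label{app:reduction}

This appendix proves Proposition~\ref{prop:main}. We join vMF to Heat by exponential tilting and show that $L$ is nearly quadratic under every tilted law. The variance deficit then determines the quadratic coefficient. Lemmas~\ref{lem:product}--\ref{lem:laplace} are proved in Appendix~\ref{app:technical}.

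\subsection{Factorization and variance deficit}

\begin{lemma}[Product formula]\label{lem:product}
For every $d\ge3$ and $r>0$ there are numbers $x_j>1$ with $\sum_jx_j^{-1}<\infty$ and
\[
K^H(c)=K^H(0)\prod_j(1+c/x_j).
\]
In particular, $a(c)=\sum_j(x_j+c)^{-1}>0$ and $L''(c)=-\sum_j(x_j+c)^{-2}<0$ on $[-1,1]$.
\end{lemma}

\begin{lemma}[Variance deficit]\label{lem:variance}
Uniformly in $r>0$,
\[
\kappa=\frac{d\rho}{s}\big(1+O(1/d)\big),\qquad
1-\frac{\Var_HC}{\Var_VC}=\delta\,\big(1+O(1/d)\big).
\]
\end{lemma}

\subsection{From vMF to Heat by tilting}

Put $\nu=(d-3)/2$ and $\eps=\nu^{-1/2}$, so that $\eps^2\asymp1/d$. For $\theta\ge0$, let $\E_\theta$ denote expectation under the law proportional to $e^{\theta L}V$. This law is $V$ at $\theta=0$ and $H$ at $\theta=1$. Under it, $C$ has Lebesgue density proportional to $e^{-\Psi_\theta}$ on $(-1,1)$, where
\[
\Psi_\theta(c)=-\nu\log(1-c^2)-\kappa c-\theta L(c).
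\]
By Lemma~\ref{lem:product},
\begin{equation}\label{eq:curvature}
\Psi_\theta''(c)=\frac{\nu}{(1-c)^2}+\frac{\nu}{(1+c)^2}+\theta\sum_j\frac1{(x_j+c)^2}.
\end{equation}
Thus $\Psi_\theta$ is strictly convex. It diverges at $\pm1$, so it has a unique minimizer $c_\theta$. Define
\[
\tau_\theta=\Psi_\theta''(c_\theta)^{-1/2}\le\eps(1-|c_\theta|),\qquad
b_\theta=\tau_\theta L'(c_\theta),\qquad
\eta_\theta=-\tau_\theta^2L''(c_\theta),
\]
and the random variables
\[
U=\frac{C-c_\theta}{\tau_\theta},\qquad W=\max\Big\{1,\frac{1+c_\theta}{1+C}\Big\}.
\]

\begin{lemma}[Uniform Laplace estimate]\label{lem:laplace}
The following hold under $\E_\theta$, uniformly in $r>0$ and $\theta\ge0$.
\begin{enumerate}
\item[(a)] The moments of $U$ up to order $24$ differ from those of $\mathcal N(0,1)$ by $O(\eps^2)$ for even orders and by $O(\eps)$ for odd orders. Probabilities of intervals differ by $O(\eps)$.
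\item[(b)] $\E_\theta[(1+|U|)^{24}W^8]\lesssim1$.
\item[(c)] There is a number $\gamma_\theta\in[0,\eps]$ such that, for all $C\in(-1,1)$,
\begin{align*}
L(C)&=L(c_\theta)+b_\theta U-\eta_\theta\big[\tfrac12U^2-\tfrac13\gamma_\theta U^3+O(\eps^2U^4W)\big],\\
\tau_\theta L'(C)&=b_\theta-\eta_\theta\big[U-\gamma_\theta U^2+O(\eps^2|U|^3W)\big].
\end{align*}
\end{enumerate}
\end{lemma}

We express these local parameters through their values at the common mean. Set
\[
\sigma^2=\frac1{\Psi_0''(\rho)}=\frac{s^2}{(d-3)(1+\rho^2)},\qquad \eta=-\sigma^2L''(\rho)>0,
\]
and note that $\sigma\le\eps(1-\rho)$. Both $\Psi_0''$ and $-L''$ are positive combinations of functions $(c-p)^{-2}$ with $|p|\ge1$. Hence, whenever $|c-\rho|\le x(1-\rho)$ with $x\le1/2$,
\begin{equation}\label{eq:flat}
\Psi_0''(c)=\sigma^{-2}(1+O(x)),\qquad -L''(c)=\eta\sigma^{-2}(1+O(x)).
\end{equation}

\begin{lemma}[Effect of moment matching]\label{lem:center}
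We have $\eta\le1$, and $L$ is maximized at a point $c_*=\rho+O(\eps\sigma)$. Uniformly in $\theta\ge0$, we have $c_\theta=\rho+O(\eps\sigma)$, $b_\theta=O(\eps\eta_\theta)$, and
\begin{equation}\label{eq:params}
\tau_\theta^2=\frac{\sigma^2}{1+\theta\eta}\big(1+O(\eps^2)\big),\qquad
\eta_\theta=\frac{\eta}{1+\theta\eta}\big(1+O(\eps^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $i\in\{0,1\}$ we have $\E_iC=\rho$. Lemma~\ref{lem:laplace}(a) gives
\[
|c_i-\rho|\lesssim\eps\tau_i\le\eps^2(1-\rho+|c_i-\rho|),
\]
so $|c_i-\rho|\lesssim\eps^2(1-\rho)$. For $\theta\in[0,1]$, the point $c_\theta$ lies between $c_0$ and $c_1$, because $\Psi_\theta'=(1-\theta)\Psi_0'+\theta\Psi_1'$. Equation~\eqref{eq:flat} now proves Equation~\eqref{eq:params} for these $\theta$. It follows that $\tau_0,\tau_1\lesssim\sigma$, and so $c_\theta=\rho+O(\eps\sigma)$ for these $\theta$. Lemma~\ref{lem:laplace}(a) also gives
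\[
\Var_HC/\Var_VC=(1+\eta)^{-1}(1+O(\eps^2)).
\]
By Lemma~\ref{lem:variance}, this ratio is at least $2/3-O(\eps^2)$. Thus $\eta\le1$, and $\tau_\theta\asymp\sigma$ for $\theta\in[0,1]$.

Since $\E_0C=\E_1C$ and $\partial_\theta\E_\theta C=\Cov_\theta(C,L)$, Rolle's theorem gives $\theta_0\in(0,1)$ with $\Cov_{\theta_0}(U,L)=0$. By Lemma~\ref{lem:laplace}, this covariance equals $b_{\theta_0}(1+O(\eps^2))+O(\eps\eta_{\theta_0})$. Hence $|L'(c_{\theta_0})|\lesssim\eps\eta/\sigma$. On $|c-\rho|\le\sigma$ we have $-L''\asymp\eta/\sigma^2$, so $L'$ has a zero $c_*=\rho+O(\eps\sigma)$. By concavity, this zero maximizes $L$.

Now let $\theta\ge0$ be arbitrary. The functions $\Psi_0'$ and $-L'$ are increasing and vanish at $c_0$ and $c_*$. So $c_\theta$ lies between these two points, and $|c_\theta-\rho|\lesssim\eps\sigma\le\eps^2(1-\rho)$. Equation~\eqref{eq:flat} again gives Equation~\eqref{eq:params}, together with
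\[
|L'(c_\theta)|\lesssim\eps\eta/\sigma,\qquad
\theta|L'(c_\theta)|=|\Psi_0'(c_\theta)|\lesssim\eps/\sigma .
\]
Therefore $(1+\theta\eta)|L'(c_\theta)|\lesssim\eps\eta/\sigma$. Since $\tau_\theta\lesssim\sigma$, we obtain $|b_\theta|\lesssim\eps\eta_\theta$.
\end{proof}

\subsection{From the tilted laws to score and divergences}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Insert $b_\theta=O(\eps\eta_\theta)$ into Lemma~\ref{lem:laplace}(c). In each expansion, the corrections of relative order $\eps$ are polynomials in $U$ whose parity is opposite to that of the leading term. Odd moments of $U$ are $O(\eps)$, so the cross terms contribute $O(\eps^2)$. Bounding the remainders by Lemma~\ref{lem:laplace}(b), we get, for all $\theta\ge0$,
\begin{equation}\label{eq:second}
\Var_\theta L=\tfrac12\eta_\theta^2\big(1+O(\eps^2)\big),\qquad
\E_\theta[L'(C)^2]=\eta_\theta^2\tau_\theta^{-2}\big(1+O(\eps^2)\big).
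\end{equation}

\emph{The value of $\eta$.}
For $\theta\in[0,1]$ we have $C-\rho=\tau_\theta(U+O(\eps))$, where the shift is deterministic. The same parity argument gives
\[
\Cov_\theta\big((C-\rho)^2,L\big)=-\tau_\theta^2\eta_\theta\big(1+O(\eps^2)\big).
\]
The left side is $\partial_\theta\E_\theta(C-\rho)^2$. Integrating and using Equation~\eqref{eq:params},
\[
\Var_VC-\Var_HC=\big(1+O(\eps^2)\big)\int_0^1\frac{\sigma^2\eta\,\mathrm d\theta}{(1+\theta\eta)^2}
=\frac{\sigma^2\eta}{1+\eta}\big(1+O(\eps^2)\big).
\]
Since $\Var_VC=\sigma^2(1+O(\eps^2))$ and $\delta\le1/3$, Lemma~\ref{lem:variance} yields
\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{1-\delta}\big(1+O(\eps^2)\big),\qquad
\kappa^2\sigma^2=\frac{d}{1+e^{2r}}\big(1+O(\eps^2)\big).
\end{equation}

\emph{Score.}
Because $a-\kappa=L'$, Equation~\eqref{eq:second} at $\theta=1$ gives
\[
\Rs^2=\frac{\eta^2}{(1+\eta)\kappa^2\sigma^2}\big(1+O(\eps^2)\big).
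\]
Substituting Equation~\eqref{eq:eta} proves Equation~\eqref{eq:score}.

\emph{Divergences.}
Let $\psi(\theta)=\log\E_Ve^{\theta L}$ and $\psi_G(\theta)=(\theta-1)\mathcal G_\theta(\delta)$. Both vanish at $0$ and $1$. Equations~\eqref{eq:params}--\eqref{eq:eta} give, uniformly in $\theta\ge0$,
\[
\psi''(\theta)=\Var_\theta L=\frac{\delta^2}{2(1+(\theta-1)\delta)^2}\big(1+O(\eps^2)\big)=\psi_G''(\theta)\big(1+O(\eps^2)\big).
\]
For $\alpha\in(0,\infty)\setminus\{1\}$, the integral formula for the divided difference at $0,1,\alpha$ reads
\[
\frac{\psi(\alpha)}{\alpha(\alpha-1)}=\iint_{x,y\ge0,\ x+y\le1}\psi''(x+\alpha y)\,\mathrm dx\,\mathrm dy,
\]
and likewise for $\psi_G$. The integrands are positive, so Equation~\eqref{eq:renyi} follows with a constant independent of $\alpha$. Taking limits covers $\alpha=\infty$ and $\alpha=1$, and the latter case is Equation~\eqref{eq:kl}.

\emph{Sharpness.}
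Fix $d$ and let $r\to\infty$, allowing constants to depend on $d$. Equation~\eqref{eq:series} gives $K^H=1+d\rho c+o(\rho^2)$ uniformly in $c$. Since $\kappa=d\rho+O(\rho^3)$,
\[
K^V=1+d\rho c+\tfrac12d^2\rho^2(c^2-1/d)+O(\rho^3).
\]
Under the uniform law, $C^2$ has variance $2(d-1)/(d^2(d+2))$. Hence $\KL(H\Vert V)\sim\rho^4d^2(d-1)/(4(d+2))$. On the other hand, $\delta\sim(d-1)\rho^2$ and $\mathcal G_1(\delta)\sim\delta^2/4$. Thus
\[
\lim_{r\to\infty}\frac{\KL(H\Vert V)}{\mathcal G_1(\delta)}=\frac{d^2}{(d-1)(d+2)}=1-\frac{d-2}{(d-1)(d+2)}.\qedhere
\]
\end{proof}

\subsection{Refinement at the critical scale}

Here constants may depend on $\xi$. On the critical path, $e^{2r}=d/m^2$ and $t^2=O(1/d)$. Also
\[
2(r\coth r-1)=(dt-2)(1+O(1/d)),\qquad (1-e^{-t})/t=1-t/2+O(t^2).
\]
Hence $\delta=m^2(t-2/d)(1-t/2+O(1/d))$. Equation~\eqref{eq:critical} follows from $\mathcal G_1(\delta)=\frac14\delta^2(1+\frac23\delta+O(\delta^2))$ and $(1-\delta)^{-1/2}=1+\frac12\delta+O(\delta^2)$.

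\section{Token posteriors and marginal score fields}
\label{app:posterior}

This appendix proves Proposition~\ref{prop:posterior}. Write $B=d\rho^2\le d$. By Appendix~\ref{app:reduction},
\[
\eta\asymp\delta,\qquad \kappa\sigma\asymp\sqrt B,\qquad \Rs\asymp\delta/\sqrt B,\qquad L_*:=\max L\asymp\delta .
\]

\subsection{Upper bound}

The KL chain rule gives $\mathcal E\le\KL(H\Vert V)\lesssim\delta^2$. It remains to show that $\mathcal E\lesssim\delta^2(\log M)^2/B$.

Given $\mathbf Z$, draw $X'$ from $P_H(\cdot\mid\mathbf Z)$ independently of $X$. Put $C=c_X$, $C'=c_{X'}$ and $Y=L(C')-L(C)$. The pair $(C,C')$ is exchangeable, so $Y$ is symmetric. Since $P_V(v\mid\mathbf z)\propto P_H(v\mid\mathbf z)e^{-L(c_v)}$,
\begin{align*}
\mathcal E=\E\log\E[e^{-Y}\mid X,\mathbf Z]
&\le\E e^{-Y}-1=\E\big[e^Y(1-e^{-Y})^2\mathbf 1_{\{Y>0\}}\big]\\
&\le e^{L_*}\,\E\big[Y_+^2e^{-L(C)}\big]=e^{L_*}\,\widetilde\E\,Y_+^2 .
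\end{align*}
Under $\widetilde\E$, the triple $(X,\mathbf Z,X')$ has density $\pi_vK^V(c_v)P_H(v'\mid\mathbf z)$. In particular, $C$ has its vMF law. All norms in this subsection refer to $\widetilde\E$.

Lemmas~\ref{lem:laplace} and~\ref{lem:center} at $\theta=0$ give $\|L'(C)\|_8\lesssim\delta/\sigma$ and $\|C-c_*\|_8\lesssim\sigma$. Concavity of $L$ gives two bounds:
\[
Y_+\le|L'(C)|\,|C'-C|,\qquad Y_+\le L_*-L(C)\le|L'(C)|\,|C-c_*|.
\]
The second implies $\|Y_+\|_4\lesssim\delta$. To use the first, we compute
\begin{align*}
\widetilde\E\,e^{\kappa(C'-C)}&=\widetilde\E\,\frac{K^V(C')}{K^V(C)}=\sum_{v'}\int K^V(c_{v'})P_H(v'\mid\mathbf z)\,\mathrm d\mathbf z\le M,\\
\widetilde\E\,e^{\kappa(C-C')-Y}&=\widetilde\E\,\frac{K^H(C)}{K^H(C')}=\sum_{v}\int K^V(c_v)P_H(v\mid\mathbf z)\,\mathrm d\mathbf z\le M.
\end{align*}
If $\widetilde\E e^T\le M$, then $T>\log M+x$ has probability at most $e^{-x}$, so $\|T_+\|_4\lesssim\log M$. Applying this to both exponents gives
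\[
\kappa\|C'-C\|_4\lesssim\log M+\|Y_+\|_4\lesssim\log M.
\]
By Cauchy--Schwarz,
\[
\mathcal E\lesssim\|L'(C)\|_4^2\,\|C'-C\|_4^2\lesssim\frac{\delta^2(\log M)^2}{\kappa^2\sigma^2}\asymp\frac{\delta^2(\log M)^2}{B}.
\]

\subsection{Lower bound}

Let $\ell=\min\{\log M,\sqrt B\}$. We must show that $\mathcal E_M\gtrsim\delta^2\ell^2/B$.

\paragraph{A random shell.}
Give a codeword $\mathbf e_0$ prior mass $1/2$. For some $N\le M-1$, give mass $1/(2N)$ to each of
\[
\mathbf e_v=\cos\omega\;\mathbf e_0+\sin\omega\;\mathbf u_v,\qquad 1\le v\le N,
\]
where the $\mathbf u_v$ are independent uniform unit vectors orthogonal to $\mathbf e_0$. Any remaining tokens have mass zero. For a parameter $0<S\le\sqrt B/2$, define $\omega\in(0,\pi/2)$ by
\[
\sin^2\omega=\frac{nS^2}{\kappa^2s}=\frac{sS^2}{B}\big(1+O(1/d)\big).
\]
It suffices to bound the average of $\mathcal E$ over this random codebook.

By Lemmas~\ref{lem:laplace}(a) and~\ref{lem:center}, the event that $X=0$ and $c:=\langle\mathbf Z,\mathbf e_0\rangle\in[\rho+\sigma,\rho+2\sigma]$ has probability $\gtrsim1$. Condition on this event and on $\mathbf Z=\mathbf z$, which leaves the law of the $\mathbf u_v$ unchanged. Then
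\[
T_v:=\kappa(c_v-c)=-\mu+S_cG_v,\qquad \mu=\kappa c(1-\cos\omega),\qquad S_c^2=S^2\,\frac{1-c^2}{s}=S^2(1+O(\eps)).
\]
The $G_v$ are independent, and $G_v/\sqrt n$ is a coordinate of a uniform point on $\mathbb S^{n-1}$.

Put $\zeta=-L'(c)/\kappa$. Since $c-c_*\asymp\sigma$, Equation~\eqref{eq:flat} gives $\zeta\asymp\delta/\sqrt B$. Also $1-\zeta=a(c)/\kappa>0$. Log-concavity gives $K^H(c_v)/K^H(c)\le e^{(1-\zeta)T_v}$. With $F(u)=N^{-1}\sum_{v=1}^Ne^{uT_v}$, it follows that
\[
P_V(0\mid\mathbf z)=\frac1{1+F(1)},\qquad P_H(0\mid\mathbf z)\ge\frac1{1+F(1-\zeta)}.
\]
Suppose that, for some number $\lambda>0$ and with conditional probability $\gtrsim1$,
\begin{equation}\label{eq:target}
F(1)\lesssim1,\qquad F(1)-F(1-\zeta)\gtrsim\zeta\lambda .
\end{equation}
On this event, $P_H(0\mid\mathbf z)-P_V(0\mid\mathbf z)\gtrsim\zeta\lambda$. Pinsker's inequality then gives $\mathcal E_M\gtrsim\delta^2\lambda^2/B$. So we need Equation~\eqref{eq:target} with $\lambda\gtrsim\ell$. We distinguish two cases, using a large absolute constant $\ell_0$.

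\paragraph{The case $\ell\ge\ell_0$.}
Take $N=M-1$ and $S^2=\ell/4\le\sqrt B/4$. The implied constants in this case do not depend on $\ell_0$ once it is large. We have $c=\rho(1+O(B^{-1/2}))$, $\kappa\rho=(B/s)(1+O(1/d))$ and $\sin^2\omega\lesssim B^{-1/2}$. Hence
\[
\mu=\tfrac12S^2+O(1),\qquad S_c^2=S^2+O(1),\qquad \zeta S^2\lesssim1,\qquad u:=1-\zeta\in[3/4,1].
\]

Let $\chi(x)=\log\E e^{xG_1}$ and $\mathcal A_n=I_{n/2}/I_{n/2-1}$, so that $\chi'(x)=\sqrt n\,\mathcal A_n(\sqrt n\,x)$. The Bessel recurrence $\mathcal A_n(y)=y/(n+y\mathcal A_{n+2}(y))$ gives $x-x^3/n\le\chi'(x)\le x$ for $x\ge0$. Since $S_c^4\lesssim n$, we obtain $\E F(1)\lesssim1$ and
\[
\E F'(u)=\big(S_c\chi'(uS_c)-\mu\big)e^{\chi(uS_c)-u\mu}
=\big((u-\tfrac12)S^2+O(1)\big)e^{-u\zeta S^2/2+O(1)}\gtrsim\ell .
\]
Moreover, $e^{3S^2}\le M^{3/4}$, so
\[
\Var F'(u)\le\frac{\E[T_1^2e^{2uT_1}]}{N}\lesssim\frac{1+\E e^{3T_1}}{N}\lesssim\frac{e^{3S^2}}{N}\lesssim1.
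\]
For large $\ell_0$, the Markov and Chebyshev inequalities show that $F(1)\lesssim1$ and $F'(u)\gtrsim\ell$ hold together with probability at least $1/2$. Convexity gives $F(1)-F(u)\ge\zeta F'(u)$. This proves Equation~\eqref{eq:target} with $\lambda=\ell$.

\paragraph{The case $\ell<\ell_0$.}
Take $N=1$ and $S=\frac12\min\{1,\sqrt B\}$, so that $S\ge\ell/(2\ell_0)$. Then
\[
0\le\mu\le\kappa(\rho+2\sigma)\sin^2\omega\lesssim S^2+S^2/\sqrt B\lesssim S.
\]
Hence there is an absolute constant $g_0$ such that $T_1\asymp S$ whenever $G_1\in[g_0,g_0+1]$. This event has probability $\gtrsim1$, since $G_1$ converges in law to $\mathcal N(0,1)$ as $d\to\infty$. On it, $F(1)=e^{T_1}\lesssim1$ and $F(1)-F(1-\zeta)\ge\zeta T_1$. This proves Equation~\eqref{eq:target} with $\lambda=S$.

\subsection{Worst noise level and marginal scores}

The two bounds prove the first part of Equation~\eqref{eq:posterior}. For the second part, the upper bound follows because $e^r\delta_\infty(r)$ is bounded on $(0,\infty)$. The lower bound follows by taking $r=1$.

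For the scores, we use the decomposition of \citet{miele}:
\[
s_H(\mathbf z)-s_V(\mathbf z)=\sum_v\Big[P_H(v\mid\mathbf z)\big(a(c_v)-\kappa\big)+\kappa\big(P_H(v\mid\mathbf z)-P_V(v\mid\mathbf z)\big)\Big](\mathbf e_v-c_v\mathbf z).
\]
Each tangent vector has norm at most one. Cauchy--Schwarz and Pinsker's inequality therefore give $\kappa^{-1}\E\|s_H-s_V\|\le\Rs+\sqrt{2\mathcal E}$. Equation~\eqref{eq:marginal} follows from $\mathcal E\lesssim\Rs^2(\log M)^2$ and $\Rs\lesssim d^{-1/2}$. This completes the proof of Proposition~\ref{prop:posterior}.\qed

\section{Technical estimates for the uniform comparison}
\label{app:technical}

\subsection{Proof of the product formula}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $y=1+c$ and $D=y\partial_y$. On zonal functions, the Laplacian is
\[
\Delta=(1-c^2)\partial_c^2-nc\,\partial_c=A_1-A_2,\qquad A_1=2y\partial_y^2+n\partial_y,\qquad A_2=D(D+n-1).
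\]
Let $\mathcal C_N$ be the set of real polynomials in $y$ of degree at most $N$ that have no zero outside $(-\infty,0]$. We first show that $1+hA_1$ and $1-hA_2$ preserve $\mathcal C_N$ for small $h>0$. Both fix constants and neither raises the degree. Let $p\in\mathcal C_N$ be nonconstant, with zeros $-y_j\le0$. By Rolle's theorem, $p'$ has only real zeros $-y_j'\le0$. By conjugation, it suffices to exclude zeros with $y\ne0$ and $0\le\arg y<\pi$.

For the first operator,
\[
\frac{(1+hA_1)p}{p}=1+h\Big(\sum_j\frac1{y+y_j}\Big)\Big(n+2\sum_j\frac{y}{y+y_j'}\Big).
\]
The two factors in parentheses have arguments in $[-\arg y,0]$ and $[0,\arg y]$. Their product is not a negative real number, so the right side does not vanish.

For the second operator, factor $1-hA_2=h(k_+-D)(k_-+D)$, where $k_\pm>0$, $k_+k_-=1/h$ and $k_--k_+=n-1$. For small $h$ we have $k_+>N$. Now
\[
\frac{(k_-+D)p}{p}=k_-+\sum_j\frac{y}{y+y_j},\qquad
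\frac{(k_+-D)p}{p}=(k_+-\deg p)+\sum_j\frac{y_j}{y+y_j}.
\]
In each expression, the first term is positive and all terms lie in one sector of opening $\arg y<\pi$. Neither expression vanishes, so both factors preserve $\mathcal C_N$.

On polynomials of degree at most $N$, the invertible operator $e^{r\Delta/n}$ is the limit of $[(1+hA_1)(1-hA_2)]^k$ as $k\to\infty$, with $h=r/(nk)$. By Hurwitz's theorem, it preserves $\mathcal C_N$.

Apply this to the probability density $p_N\propto(1+c)^N$ on the sphere. Its expansion is $p_N=\sum_{j\le N}h_jb_{N,j}P_j$, where $b_{N,j}$ is the mean of $P_j$ under $p_N$. We have $|b_{N,j}|\le1$, and $b_{N,j}\to1$ because $p_N$ concentrates at $c=1$. Laplace's integral writes $P_j(c)$ as an average of $(c+ix\sqrt{1-c^2})^j$ over $x\in[-1,1]$, so $|P_j(c)|\le(1+2|c|)^j$ for complex $c$. Also $h_j\le d^j$. The series for $e^{r\Delta/n}p_N$ and for $K^H$ are therefore dominated by
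\[
\sum_{j\ge0}d^j(1+2|c|)^je^{-j^2r/n}\le\exp\big(O_{d,r}(\log^2(2+|c|))\big).
\]
Thus $K^H$ is entire of order zero, and $e^{r\Delta/n}p_N\to K^H$ locally uniformly on $\mathbb C$. By Hurwitz's theorem, all zeros of $K^H$ lie in $(-\infty,-1]$. Strict positivity of the heat kernel excludes $-1$. Hadamard's factorization theorem gives the product, which is nonempty because $K^H$ is not constant.
\end{proof}

\subsection{Proof of the variance estimate}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
\emph{The vMF variance.}
Put $q=\rho^2=1-s$ and $v=\Var_VC$. The Riccati equation for $\rho=I_{d/2}(\kappa)/I_{d/2-1}(\kappa)$ is
\begin{equation}\label{eq:riccati}
v=\frac{\mathrm d\rho}{\mathrm d\kappa}=s-\frac{n\rho}{\kappa}.
\end{equation}
Differentiating $\kappa=n\rho/(s-v)$ with respect to $\rho$ gives $(s-v)^2=nv(1+q-v+2qv')$, where primes denote derivatives in $q$. Substitute $v=s^2/Q$. The function $Q$ is positive and continuous on $[0,1)$, smooth on $(0,1)$, and satisfies $Q(0)=d$ and
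\[
2nqs^2\frac{Q'}{Q}+\Gamma(q,Q)=0,\qquad
\Gamma(q,Q)=(Q-s)\big(Q-s-n(1+q)\big)+2nqs .
\]
For $k\in\{0,4\}$, let $Q_k=n(1+q)+s-kqs$. We claim that $Q_4\le Q\le Q_0$.

Substituting $Q_k$ into the left side of the differential equation gives the residual
\[
\mathcal R_k=qs\big[-k(Q_k-s)+2n+2nsQ_k'/Q_k\big].
\]
Since $Q_0'=n-1$, we have $\mathcal R_0>0$ on $(0,1)$. For $n\ge6$ we have $Q_4-sQ_4'=2nq+6s-12qs\ge0$, and therefore $\mathcal R_4\le-4q^2s(n-4s)<0$. The function $y_k=\log(Q/Q_k)$ vanishes at $q=0$ and satisfies
\[
2nqs^2y_k'=\Gamma(q,Q_k)-\Gamma(q,Q)-\mathcal R_k .
\]
Also $\partial_Q\Gamma(q,Q_k)=n(1+q)-2kqs>0$. Suppose that $y_0>0$ at some point, and consider the last preceding zero of $y_0$. Just to its right, $Q$ is larger than $Q_0$ and close to it. The last display then gives $y_0'<0$ there, a contradiction. The same argument with signs reversed excludes $y_4<0$. This proves the claim.

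Let $h=\tanh r=s/(1+q)$. The claim gives $v=(s^2/Q_0)(1+O(qs/n))$. In particular, $v=(sh/d)(1+O(1/d))$, and Equation~\eqref{eq:riccati} gives the formula for $\kappa$. Since $Q_0-d\,s=2nq$ and $s\le2h$, we also have
\begin{equation}\label{eq:varV}
d\,\Var_VC=s-\frac{2qh}{1+h/n}+O(qh^3/n).
\end{equation}

\emph{The deficit.}
Put $g=(1-e^{-t})/t$. Equation~\eqref{eq:series} gives $\E_HP_2(C)=qe^{-t}$, where $P_2(c)=(dc^2-1)/n$. Hence $d\,\Var_HC=s-2qrg$. Subtracting this from Equation~\eqref{eq:varV},
\begin{equation}\label{eq:deficit}
d\,(\Var_VC-\Var_HC)=2q\Big[rg-\frac{h}{1+h/n}+O(h^3/n)\Big].
\end{equation}
Let $f(x)=x\coth x-1$. The identity $1/(rg)=(1+\coth(r/n))/n$ gives
\[
rg-\frac{h}{1+h/n}=\frac{gh}{1+h/n}\big(f(r)-f(r/n)\big)=ghf(r)\big(1+O(1/n)\big).
\]
In the last step we used $0\le f(r/n)\le f(r)/n$, which holds because $f(x)/x$ is increasing.

To absorb the remainder in Equation~\eqref{eq:deficit}, note that $g\ge1/(1+t)\ge1/(1+r)$. Hence
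\[
ghf(r)\ge\frac{r-h}{1+r}\ge\frac{h^3}{9},
\]
where we use $r-h\ge h^3/3$ for $r\le2$ and $r-h\ge r-1$ for $r\ge2$. The right side of Equation~\eqref{eq:deficit} is thus $2qghf(r)(1+O(1/d))$. Divide by $d\,\Var_VC=sh(1+O(1/d))$. The lemma follows because $2qgf(r)/s=\delta$.
\end{proof}

\subsection{Proof of the Laplace estimate}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Let $\phi(y)=y-\log(1+y)$ for $y>-1$. List the poles in Equation~\eqref{eq:curvature} as $p_i$, with masses $m_i$. The poles $\pm1$ have mass $\nu$, and each pole $-x_j$ has mass $\theta$. Put $w_i=\tau_\theta/(c_\theta-p_i)$. Then $|w_i|\le\eps$ and $\sum_im_iw_i^2=1$. Since $\Psi_\theta'(c_\theta)=0$, the density of $U$ is proportional to $e^{-J}$, where
\[
J(u)=\Psi_\theta(c_\theta+\tau_\theta u)-\Psi_\theta(c_\theta)=\sum_im_i\phi(w_iu).
\]
Its support contains $(-1/\eps,1/\eps)$. The inequality $\phi(y)\ge y^2/(2+2|y|)$ gives, on the whole support,
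\begin{equation}\label{eq:tail}
J(u)\ge\frac{u^2}{2(1+|u|)}.
\end{equation}

\emph{Part (a).}
Let $\gamma=\sum_im_iw_i^3$, so that $|\gamma|\le\eps$. For $|u|\le\eps^{-1/3}$, Taylor's formula gives $J(u)=u^2/2-\gamma u^3/3+O(\eps^2u^4)$. Hence
\[
e^{-J(u)}=e^{-u^2/2}\big[1+\tfrac13\gamma u^3+O(\eps^2(u^4+u^6))\big].
\]
By Equation~\eqref{eq:tail}, the region $|u|>\eps^{-1/3}$ contributes $O(\eps^2)$ to every moment of order at most $24$. The cubic term is odd, so it contributes to neither the normalizer nor the even moments. The normalizer is thus $\sqrt{2\pi}+O(\eps^2)$, and (a) follows.

\emph{Part (b).}
Let $w=\tau_\theta/(1+c_\theta)$, the weight of the pole $-1$. Then $W=\max\{1,(1+wU)^{-1}\}$, and
\[
\log W\le1+\phi(wU)\le1+J(U)/\nu .
\]
For $\nu\ge16$ this gives $W^8e^{-J}\le e^8e^{-J/2}$. Equation~\eqref{eq:tail} now proves (b).

\emph{Part (c).}
The poles $-x_j$ have weights $w_j=\tau_\theta/(x_j+c_\theta)\in(0,w]$, and $\sum_jw_j^2=\eta_\theta$. By Lemma~\ref{lem:product},
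\[
L(C)=L(c_\theta)+b_\theta U-\sum_j\phi(w_jU),\qquad
\tau_\theta L'(C)=b_\theta-\sum_jw_j\phi'(w_jU).
\]
We have the exact identity $\phi'(y)=y-y^2+y^3/(1+y)$. Moreover, $1/(1+y)\le W$ for all $y$ between $0$ and $w_jU$. Insert the identity and its integral into the two sums. Both expansions follow, with $\gamma_\theta=\eta_\theta^{-1}\sum_jw_j^3\in[0,\eps]$, because $\sum_jw_j^4\le\eps^2\eta_\theta$.
\end{proof}

\end{document}
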